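# Cumulants of von Neumann entanglement entropy for an arbitrary subsystem covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random pure states of a bipartite system of dimensions $m\le n$ whose complex Gaussian coefficients have an arbitrary positive definite covariance $\Sigma$ on the smaller subsystem. The case $\Sigma=I$ is the Hilbert–Schmidt ensemble. There, Huang, Wei and Collaku found the fourth cumulant of the von Neumann entropy, and Huang and Wei later gave a recursion for the higher ones. For every $\Sigma$ and every order, we obtain a finite, non-recursive formula for the cumulants of the induced (unnormalized) entropy. Each moment of the von Neumann entropy is then a single integral of an elementary function, and it has a closed form when $\Sigma=I$. The key step is an identity that replaces the eigenvalues by independent gamma variables. Over the Hilbert–Schmidt ensemble, this identity also gives all moments of the relative entropy to any fixed full-rank state.

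## 1. Introduction and the main results

Random pure states are the usual benchmark for the amount of entanglement in a composite quantum system. In the model of Page [1] the state is uniformly distributed, and the reduced density matrix follows the Hilbert–Schmidt ensemble. The mean of its von Neumann entropy was determined in [1, 2], the variance in [3] and the third cumulant in [4]. Huang, Wei and Collaku [5] obtained the fourth cumulant, through a calculation in which seventeen unsimplifiable sums cancel.

The closest later work is that of Huang and Wei [6]. They gave a recursive algorithm that produces a closed form at each order, listed the fifth and sixth cumulants, and identified the terms with the highest polygamma function. Von Gersdorff [7] expressed joint power moments as nested sums and left closed forms for the higher entropy moments open. Huang, Wei, Wei and Forrester [8] rederived the mean from a Toda equation and proposed reading off all cumulants from a tau function without recursion.

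In all of these works the average reduced state is maximally mixed. Here we remove this assumption and treat all orders at once.

The model is the following. Let $Y$ be an $m\times n$ matrix of independent standard complex Gaussian entries, with $m\le n$. Let $\Sigma$ be a positive definite $m\times m$ matrix, and let $p=(p_1,\dots,p_m)$ be the eigenvalues of $P=\Sigma^{-1}$. The pure state whose coefficient matrix is proportional to $\Sigma^{1/2}Y$ has the reduced density matrix
$$\rho=W/r,\qquad W=\Sigma^{1/2}YY^\dagger\Sigma^{1/2},\qquad r=\operatorname{tr}W. \tag{1}$$
The von Neumann entropy $S$ and the induced entropy $T$ are
$$S=-\operatorname{tr}(\rho\ln\rho)=\ln r-T/r,\qquad T=\operatorname{tr}(W\ln W). \tag{2}$$
We write $\mathbb E_p$ for the expectation, and $\mathbb E_1$ when $\Sigma=I$. We also set
$$\mathbb E^{(\nu)}[\,\cdot\,]=\mathbb E_p[r^\nu\,\cdot\,]/\mathbb E_p[r^\nu],\qquad \nu=0,1. \tag{3}$$

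The choice $\nu=0$ describes a uniformly random state after the local filter $\Sigma^{1/2}$. The choice $\nu=1$ includes the Born weight of the filter. It is the Scrooge, or GAP, ensemble [10] of the density matrix proportional to $\Sigma\otimes I_n$ (see also [11]). Its average reduced state is $\Sigma/\operatorname{tr}\Sigma$, which may for instance be any Gibbs state. For $\Sigma=I$, both choices give the Hilbert–Schmidt ensemble.

Our formulas use coefficients that depend on $n$ only. For $i\ge 0$, let $h_{i,k}=0$ if $k<0$, and otherwise
$$h_{i,k}=\sum_{s=0}^{\min(i,k)}\binom is\frac{(-1)^s}{(k-s)!}\,\frac{\Gamma^{(k)}(n+k-s)}{\Gamma(n)}. \tag{4}$$
A partition $\mu$ has size $|\mu|$ and length $\ell(\mu)$. Let $\chi^\lambda_\mu$ be the irreducible characters of the symmetric group, and let $z_\mu$ be the order of the centralizer of a permutation of cycle type $\mu$. Define
$$c_\lambda=\det\big(h_{b-1,\,\lambda_a-a+b}\big)_{a,b=1}^{\ell(\lambda)},\qquad b_\mu=\frac1{z_\mu}\sum_{|\lambda|=|\mu|}\chi^\lambda_\mu\,c_\lambda, \tag{5}$$
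$$f_\mu=\sum_{k=1}^{\ell(\mu)}\frac{(-1)^{k-1}}{k}\sum_{\mu^1\cup\dots\cup\mu^k=\mu}b_{\mu^1}\cdots b_{\mu^k}. \tag{6}$$
The inner sum runs over ordered tuples of nonempty partitions whose parts together form $\mu$.

Let $\psi_j=(\ln\Gamma)^{(j+1)}$ be the polygamma functions. Since $\Gamma(n+j)$ is a polynomial in $n$ times $\Gamma(n)$, each $f_\mu$ is a polynomial with rational coefficients in $n,\psi_0(n),\dots,\psi_{|\mu|-1}(n)$. Finally, with $\partial_j=\partial/\partial p_j$, define the differential operators
$$\mathcal D_k=\sum_{a_1+\dots+a_m=k}\frac{k!}{a_1!\cdots a_m!}\prod_{j:\,a_j>0}\Big(\partial_j^{\,a_j-1}\circ(\ln p_j)^{a_j}\circ\partial_j\Big),\qquad \mathcal D_0=1. \tag{7}$$

The main result is the following.

**Proposition 1.** *Let $m\le n$, and let $\Sigma$ be positive definite with distinct eigenvalues. For every $l\ge1$, the $l$-th cumulant of $T$ under $\mathbb E_p$ is*
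$$\kappa_l^T=\mathcal D_l\Big[\sum_{i<j}\ln|p_i-p_j|-n\sum_j\ln p_j\Big]+\sum_{1\le|\mu|\le l}\frac{l!\,f_\mu}{(l-|\mu|)!}\,\mathcal D_{l-|\mu|}\Big[\prod_{a=1}^{\ell(\mu)}\operatorname{tr}\Sigma^{\mu_a}\Big]. \tag{8}$$
*For repeated eigenvalues the formula holds by continuity. For $\Sigma=I$ it becomes*
$$\kappa_l^T=(l-1)!\binom m2+l!\sum_{|\mu|=l}f_\mu\,m^{\ell(\mu)}. \tag{9}$$

The $j$-th factor in (7) annihilates functions that do not depend on $p_j$. Hence, however large $m$ is, (8) is a sum of terms that each involve at most $\max(l,2)$ eigenvalues. With a prime denoting $\partial/\partial n$, the first two cases are
$$\kappa_1^T=\sum_{i<j}\frac{\ln p_i-\ln p_j}{p_i-p_j}+n\operatorname{tr}(\Sigma\ln\Sigma)+f_1\operatorname{tr}\Sigma, \tag{10}$$
$$\begin{aligned}\kappa_2^T={}&\sum_{i<j}\left[2\,\frac{p_i^{-1}\ln p_i-p_j^{-1}\ln p_j}{p_i-p_j}-\Big(\frac{\ln p_i-\ln p_j}{p_i-p_j}\Big)^2\right]\\&+\sum_j\frac{n\ln^2p_j-2(n+f_1)\ln p_j+2f_2}{p_j^2}+f_1'\,(\operatorname{tr}\Sigma)^2 .\end{aligned} \tag{11}$$

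If a nonempty partition $\mu$ has exactly $j$ parts equal to $1$, then
$$f_{\mu\cup(1)}=f_\mu'/(j+1), \tag{12}$$
as shown in the appendix. Together with table 1, this gives every coefficient needed up to the fourth cumulant.

**Table 1.** Coefficients up to order four. Here $g_l$ is the $l$-th cumulant of the moment sequence $\Gamma^{(k)}(n+k)/\Gamma(n)$, $k\ge1$.

| Coefficient | Value |
|---|---|
| $f_1$ | $n\psi_0(n)+1$ |
| $2f_2$ | $g_2-f_1'$ |
| $6f_3$ | $g_3-6f_2'-f_1''$ |
| $24f_{22}$ | $12f_3'-f_1'''-6(f_1')^2$ |
| $24f_4$ | $g_4-24f_{22}-24f_3'-12f_2''-f_1'''$ |

The main computation of [5] is thus the case $\Sigma=I$, $l=4$ of proposition 1:
$$\kappa_4^T=3m(m-1)+24f_4\,m+24(f_{22}+f_3')\,m^2+12f_2''\,m^3+f_1'''\,m^4. \tag{13}$$

We now pass from $T$ to $S$. Let $M_k(p)=\mathbb E_p[T^k]$, which is the complete Bell polynomial in $\kappa_1^T,\dots,\kappa_k^T$. With $N=mn$, put
$$A_{l,k}=\binom lk\,(N+k)\,\Gamma(N)\,\Big(\frac1\Gamma\Big)^{(l-k)}(N+k+1).$$

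**Proposition 2.** *For $m\le n$, positive definite $\Sigma$, $\nu\in\{0,1\}$ and $l\ge1$,*
$$\mathbb E^{(\nu)}[S^l]=\frac{(-1)^l}{(n\operatorname{tr}\Sigma)^\nu}\sum_{k=0}^l\binom lk\int_0^\infty\Big[\partial_\epsilon^{\,l-k}\frac{u^{k+\epsilon}}{\Gamma(k+1+\epsilon)}\Big]_{\epsilon=0}(-\partial_u)^{\nu+1}\frac{M_k(p+u)}{\det(I+u\Sigma)^n}\,\mathrm du, \tag{14}$$
*where $p+u=(p_1+u,\dots,p_m+u)$. For $\Sigma=I$,*
$$\mathbb E_1[S^l]=(-1)^l\sum_{k=0}^lA_{l,k}\,M_k(1,\dots,1). \tag{15}$$

The kurtosis and all other cumulants of $S$ follow from the moment–cumulant relations. At first order, for $\operatorname{tr}\Sigma=1$, Page's formula extends to
$$\mathbb E^{(1)}[S]=-\operatorname{tr}(\Sigma\ln\Sigma)-\frac1n\sum_{i<j}\frac{\ln p_i-\ln p_j}{p_i-p_j}+\frac1n\int_0^\infty\frac{\det(I+u\Sigma)^{-n}-(1+u)^{-n}}{u^2}\,\mathrm du. \tag{16}$$

Varying $\Sigma$ also gives information on the Hilbert–Schmidt ensemble itself, namely the joint law of the state and its entropy. In particular it covers the relative entropy $D(\rho\|\sigma)=-S-\operatorname{tr}(\rho\ln\sigma)$, which equals $\ln m-S$ for $\sigma=I/m$. For two independent random states, the variance of $D$ was computed in [9].

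**Proposition 3.** *Let $m\le n$, let $\rho$ follow the Hilbert–Schmidt ensemble, and let $d=(d_1,\dots,d_m)$ be Dirichlet distributed with parameters $(n,\dots,n)$. Let $\sigma$ be a fixed state with eigenvalues $\sigma_j>0$.*

*(i) For every Hermitian $P$ with distinct eigenvalues $p_j$ and every $t\in\mathbb C$,*
$$\mathbb E_1\big[e^{-\operatorname{tr}(P\rho)-tS}\big]=\mathbb E\Big[\prod_{i<j}\Big(1-t\,\frac{\ln d_i-\ln d_j}{p_i-p_j}\Big)\prod_je^{-p_jd_j+td_j\ln d_j}\Big]. \tag{17}$$
*If the $\sigma_j$ are distinct, then for every bounded measurable $F$,*
$$\mathbb E_1\big[F(D(\rho\|\sigma))\big]=\mathbb E\Big[F\Big(\sum_jd_j\ln\frac{d_j}{\sigma_j}\Big)\prod_{i<j}\Big(1-\frac{\ln(d_i/d_j)}{\ln(\sigma_i/\sigma_j)}\Big)\Big]. \tag{18}$$

*(ii) Whether or not the $\sigma_j$ are distinct, $\mathbb E_1[D(\rho\|\sigma)^l]=\sum_{k=0}^lA_{l,k}\,\mathbb E_1[U^k]$, where $U=T-\operatorname{tr}(W\ln\sigma)$ has the cumulants*
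$$\kappa_l^U=n\,(l-1)!\sum_j(-\ln\sigma_j)^l+\sum_{k=1}^l\binom lk\Big(\sum_j(\ln\sigma_j)\,\partial_j\Big)^{l-k}\kappa_k^T\,\Big|_{p=(1,\dots,1)}. \tag{19}$$

The last result describes the dependence on $m$ at fixed $n$. We use (9) to define $\kappa_l^T$ for all integers $m\ge0$ and all real $n>0$.

**Proposition 4.** *For $\Sigma=I$, the formal series $K_m=\sum_{l\ge1}\kappa_l^Tt^l/l!$ satisfy*
$$K_{m+1}+K_{m-1}-2K_m=\ln\Big(1+\frac{t^2}m\,\partial_t\partial_nK_m\Big)-\ln(1-t),\qquad m\ge1. \tag{20}$$
*For $l\ge3$, with $\nabla$ the forward difference in $m$ at fixed $n$,*
$$\nabla^l\kappa_l^T=l!\,\big(n\psi_{l-1}(n)+(l-1)\psi_{l-2}(n)\big). \tag{21}$$

A difference equation of order $l$ in the matrix dimension is conjectured in [8] on the basis of the first six cumulants. Equation (21) is a result of this kind, though we do not claim that it coincides with the formulation there.

Several of our tools have precedents. Passing from eigenvalues to diagonal entries is the idea of the derivative principle [12]. The determinants and Schur expansions below are standard for matrix integrals with an external source [13], and potentials of the type $x\ln x$ occur in [14]. Derivatives in the dimension parameter are used in [6], and the Desnanot–Jacobi identity is used in [8]. The steps specific to this paper are lemma 2 and the rescaling (28).

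Section 2.1 relates the moments of $S$ to those of $T$. Section 2.2 evaluates the matrix integral, and section 2.3 extracts the cumulants from it. The identities for the coefficients, and proposition 4, are proved in the appendix.

## 2. Derivation of the cumulants

### 2.1. Moment relations

Comparing Gaussian densities gives, for any integrable $F$,
$$\mathbb E_p[F(W)]=(\det P)^n\,\mathbb E_1\big[e^{-\operatorname{tr}((P-I)W)}F(W)\big]. \tag{22}$$
We have $T\ge-m/e$ and $|T|\le r(|\ln r|+\ln m)$. By dominated convergence, $\mathbb E_p[e^{tT}]$ is therefore smooth in $(t,p)\in(-\infty,0]\times(0,\infty)^m$. Its one-sided derivatives at $t=0$ are the moments $M_k(p)$. Generating series below are Taylor series at $t=0^-$, and their convergence is not needed.

**Lemma 1.** *Let $r$ have the gamma density $r^{N-1}e^{-r}/\Gamma(N)$. Let $V$ be bounded and independent of $r$, and put $U=r(\ln r+V)$. Then $\mathbb E[V^l]=\sum_{k=0}^lA_{l,k}\mathbb E[U^k]$.*

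*Proof.* Let $\Phi(\epsilon)=\mathbb E[e^{\epsilon V}]$, and write $[\epsilon^k]$ for coefficient extraction. By independence,
$$\frac{\mathbb E[U^k]}{k!}=[\epsilon^k]\,\frac{\Gamma(N+k+\epsilon)}{\Gamma(N)}\,\Phi(\epsilon).$$
As a formal series, $\Phi$ has a unique expansion $\sum_ja_j\epsilon^j/\Gamma(N+j+1+\epsilon)$.

Consider the function $\epsilon^j\,\Gamma(N+k+\epsilon)/\Gamma(N+j+1+\epsilon)$. For $j<k$ it is a polynomial of degree $k-1$, and for $j>k$ it is $O(\epsilon^{k+1})$. For $j=k$ its coefficient of $\epsilon^k$ is $1/(N+k)$. Hence $a_k=(N+k)\Gamma(N)\mathbb E[U^k]/k!$. Differentiating the expansion $l$ times at $\epsilon=0$ proves the claim. ∎

*Proof of proposition 2.* For $\Sigma=I$, the trace $r$ has the gamma density of lemma 1 and is independent of $\rho$. Taking $V=-S$ gives $U=T$, and hence (15).

For general $\Sigma$, equation (2) gives
$$r^\nu(-S)^l=\sum_{k=0}^l\binom lk\,r^{\nu+1}T^k\,\big[\partial_\epsilon^{\,l-k}r^{-k-1-\epsilon}\big]_{\epsilon=0},\qquad r^{-k-1-\epsilon}=\int_0^\infty\frac{u^{k+\epsilon}e^{-ur}}{\Gamma(k+1+\epsilon)}\,\mathrm du .$$
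Fubini's theorem applies, by the bound on $|T|$ and the estimate
$$\int_0^\infty u^k(1+|\ln u|)^le^{-ur}\,\mathrm du\le C\,r^{-k-1}(1+|\ln r|)^l.$$
By (22), $\mathbb E_p[T^ke^{-ur}]=M_k(p+u)\det(I+u\Sigma)^{-n}$, and applying $(-\partial_u)^{\nu+1}$ inserts the factor $r^{\nu+1}$. Since $\mathbb E_p[r]=n\operatorname{tr}\Sigma$, this proves (14). ∎

*Proof of proposition 3(ii).* Lemma 1 with $V=D(\rho\|\sigma)$ gives the moment relation. By (22),
$$\mathbb E_1[e^{tU}]=\prod_jp_j^{-n}\;\mathbb E_p[e^{tT}]\qquad\text{at } p_j=1+t\ln\sigma_j,\quad t\le0.$$
Taking $l$ derivatives of the logarithm at $t=0$ gives (19). ∎

### 2.2. Calculation of the integral

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

**Lemma 2.** *For $m\le n$, $t\le0$ and distinct $p_j>0$,*
$$\mathbb E_p[e^{tT}]=\int_{(0,\infty)^m}\frac{\Delta(p_1-t\ln x_1,\dots,p_m-t\ln x_m)}{\Delta(p)}\prod_{j=1}^m\frac{p_j^n\,x_j^{n-1}}{\Gamma(n)}\,e^{-p_jx_j+tx_j\ln x_j}\,\mathrm dx_j. \tag{23}$$

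*Proof.* The eigenvalues $\theta_1,\dots,\theta_m$ of $W$ have a joint density proportional to $\Delta(\theta)\det(e^{-p_j\theta_i})\prod_i\theta_i^{n-m}$ [15]. Put
$$\langle F\rangle_{j,t}=\int_0^\infty F(x)\,x^{n-1}e^{-p_jx+tx\ln x}\,\mathrm dx .$$
With rows $i=0,\dots,m-1$ and columns $j=1,\dots,m$, Andréief's identity gives
$$\mathbb E_p[e^{tT}]=\frac{\det\big(\langle x^{-i}\rangle_{j,t}\big)}{\det\big(\langle x^{-i}\rangle_{j,0}\big)}. \tag{24}$$

Let $v=p_j-t-t\ln x$. The exponent $-p_jx+tx\ln x$ has derivative $-v$, and $\mathrm dv/\mathrm dx=-t/x$. For $k\ge 0$ and $s<n-1$, the function $v^kx^{n-1-s}e^{-p_jx+tx\ln x}$ vanishes at $0$ and at $\infty$. Integrating its derivative yields
$$\langle v^{k+1}x^{-s}\rangle_{j,t}=(n-1-s)\,\langle v^kx^{-s-1}\rangle_{j,t}-kt\,\langle v^{k-1}x^{-s-1}\rangle_{j,t}. \tag{25}$$
The coefficients in (25) do not depend on $j$.

Start from $v^i$ with $i\le m-1$, and apply (25) until no power of $v$ remains. The first term of (25) preserves the total degree in $v$ and $1/x$, and the second lowers it. So (25) is used only with $s\le m-2<n-1$, and we obtain
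$$\langle v^i\rangle_{j,t}=(n-1)\cdots(n-i)\,\langle x^{-i}\rangle_{j,t}+\sum_{s<i}\beta_{i,s}(n,t)\,\langle x^{-s}\rangle_{j,t},$$
with $\beta_{i,s}$ independent of $j$.

This is a triangular transformation of the rows, and its diagonal entries are nonzero and independent of $t$. We may therefore replace $x^{-i}$ by $v^i$ in both determinants of (24). A further unitriangular transformation replaces $v^i$ by $(v+t)^i$. At $t=0$ we have $\langle v^i\rangle_{j,0}=\Gamma(n)p_j^{i-n}$, so
$$\mathbb E_p[e^{tT}]=\frac{\prod_jp_j^n}{\Gamma(n)^m\,\Delta(p)}\,\det\big(\langle(p_j-t\ln x)^i\rangle_{j,t}\big). \tag{26}$$
By linearity in each column, this is (23). ∎

*Proof of proposition 3(i).* First let $P>0$ and $t<0$. Let $L(r)$ and $R(r)$ be the left and right sides of (17) with $(P,t)$ replaced by $(rP,rt)$. Both are continuous in $r>0$ and grow at most exponentially.

Apply lemma 2 to $p+u$, where $u\ge0$, and divide by $\prod_j(p_j+u)^n$. On the left use (22) and write $W=r\rho$. On the right write $x=rd$, which turns $\prod_jx_j^{n-1}\mathrm dx_j/\Gamma(n)$ into $r^{N-1}\mathrm dr/\Gamma(N)$ times the Dirichlet law. Since $\Delta$ is translation invariant, we get
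$$\int_0^\infty e^{-ur}\,r^{N-1}e^{tr\ln r}\,\big(L(r)-R(r)\big)\,\mathrm dr=0\qquad\text{for all }u\ge0 .$$
Uniqueness of the Laplace transform gives $L(1)=R(1)$.

Both sides of (17) are entire in $t$. Adding a multiple of $I$ to $P$ multiplies both by the same factor. This proves (17) in general.

For real $t\ne0$, the choice $P=t\ln\sigma$ gives (18) with $F(x)=e^{tx}$. Both sides of (18) integrate $F$ against finite signed measures of compact support. These measures have the same Laplace transform, so they are equal. ∎

### 2.3. Evaluation of the series

*Proof of proposition 1.* Let $\xi$ have the gamma density $\xi^{n-1}e^{-\xi}/\Gamma(n)$, and set
$$H_i(y)=\mathbb E\big[(1-y\ln\xi)^i\,e^{y\xi\ln\xi}\big],\qquad y\le0. \tag{27}$$
This function is smooth up to $y=0$. Because $\mathbb E[\xi^j\ln^k\xi]=\Gamma^{(k)}(n+j)/\Gamma(n)$, its Taylor series is $\sum_kh_{i,k}y^k$, with $h_{i,k}$ as in (4).

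For small $|t|$, let $w_j$ be the solution near $p_j$ of
$$w_j=p_j+t\ln w_j,\qquad\text{and put}\qquad y_j=t/w_j. \tag{28}$$
It is analytic in $(t,p_j)$. In the $j$-th column of (26), substitute $x=\xi/w_j$. Then
$$p_j-t\ln x=w_j(1-y_j\ln\xi),\qquad -p_jx+tx\ln x=-\xi+y_j\,\xi\ln\xi .$$
The $(i,j)$ entry thus equals $\Gamma(n)\,w_j^{i-n}H_i(y_j)$. For small $t<0$ it follows that
$$\mathbb E_p[e^{tT}]=\frac{\Delta(w)}{\Delta(p)}\prod_j\Big(\frac{p_j}{w_j}\Big)^n\,\tau_m(y),\qquad \tau_m(y)=\frac{\det\big(y_j^{m-1-i}H_i(y_j)\big)}{\det\big(y_j^{m-1-i}\big)}. \tag{29}$$

For fixed distinct $p_j$, the denominator of $\tau_m$ is $t^{m(m-1)/2}$ times an analytic function of $t$ that does not vanish at $0$. So the Taylor series in $t$ can be found by inserting the Taylor series of the $H_i$. The Cauchy–Binet formula and the bialternant formula for the Schur polynomials $s_\lambda$ [16] give
$$\tau_m(y)=\sum_{\ell(\lambda)\le m}\det\big(h_{b-1,\,\lambda_a-a+b}\big)_{a,b=1}^m\;s_\lambda(y).$$
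In a row $a>\ell(\lambda)$, the entries with $b<a$ vanish and the diagonal entry is $1$. The determinant therefore equals $c_\lambda$, whatever the value of $m$.

Moreover, $s_\lambda(y_1,\dots,y_m)=0$ when $\ell(\lambda)>m$. Hence $\tau_m$ is the restriction to $m$ variables of the single formal symmetric function $\tau=\sum_\lambda c_\lambda s_\lambda$. Let $q_k=\sum_jy_j^k$ and $q_\mu=\prod_aq_{\mu_a}$. Frobenius' formula $s_\lambda=\sum_\mu z_\mu^{-1}\chi^\lambda_\mu q_\mu$ [16] and the series of the logarithm give
$$\tau=1+\sum_{|\mu|\ge1}b_\mu q_\mu,\qquad \ln\tau=\sum_{|\mu|\ge1}f_\mu q_\mu. \tag{30}$$
Taking logarithms in (29), we arrive at
$$\sum_{l\ge1}\kappa_l^T\frac{t^l}{l!}=\sum_{i<j}\ln\frac{w_i-w_j}{p_i-p_j}-n\sum_j\ln\frac{w_j}{p_j}+\sum_{|\mu|\ge1}f_\mu\,t^{|\mu|}\prod_a\sum_jw_j^{-\mu_a}. \tag{31}$$

For one variable $w=p+t\ln w$, and $F$ analytic near $p$, Lagrange's theorem states that
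$$F(w)=F(p)+\sum_{a\ge1}\frac{t^a}{a!}\,\partial_p^{\,a-1}\big((\ln p)^a\,\partial_pF(p)\big).$$
Applied in each variable, it gives $F(w_1,\dots,w_m)=\sum_kt^k\,\mathcal D_kF(p)/k!$. Extracting the coefficient of $t^l/l!$ in (31) proves (8).

Finally, (28) implies
$$\frac{w_i-w_j}{p_i-p_j}=\Big(1-t\,\frac{\ln w_i-\ln w_j}{w_i-w_j}\Big)^{-1},$$
which is analytic across $p_i=p_j$. Since $\kappa_l^T$ is continuous in $p$, equation (31) extends to repeated eigenvalues. For $\Sigma=I$ we have $w_j=1$, and each of these factors equals $1/(1-t)$. This gives (9). ∎

To obtain (16), let $\operatorname{tr}\Sigma=1$ and note that $n\,\mathbb E^{(1)}[S]=\mathbb E_p[r\ln r]-\kappa_1^T$. Insert (10), where $f_1=\mathbb E[\xi\ln\xi]$. Both $r$ and $\xi$ have mean $n$, and
$$x\ln x=\int_0^\infty\big(e^{-ux}-1+x(1-e^{-u})\big)\,u^{-2}\,\mathrm du.$$
So $\mathbb E_p[r\ln r]-\mathbb E[\xi\ln\xi]$ is the integral in (16).

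## 3. Conclusion

We have extended the exact fourth cumulant of [5] to every order and to every positive definite covariance on the smaller subsystem. The cumulants of the induced entropy are given by the finite formula (8), whose coefficients depend on neither $m$ nor $\Sigma$. For the von Neumann entropy itself, one integration remains when $\Sigma$ is not a multiple of the identity. Over the Hilbert–Schmidt ensemble no integration is needed, either for the entropy or for the relative entropy to a fixed full-rank state. Covariances on the larger subsystem, and real or quaternionic states, are not treated here.

## Appendix. Identities for the coefficients

Here $n>0$ is real and $\psi_0=\psi_0(n)$. Differentiating (27) in $n$ gives $H_{i+1}=H_i-y(\partial_n+\psi_0)H_i$. Equivalently, for all integers $k$,
$$h_{i,k+1}=h_{i+1,k+1}+(\partial_n+\psi_0)\,h_{i,k}. \tag{A.1}$$

### A.1. Derivative identities: proof of (12) and (21)

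Fix $\lambda$ and an integer $M>\ell(\lambda)$. Let $C=(h_{b-1,\lambda_a-a+b})_{a,b=1}^M$, so that $\det C=c_\lambda$. Let $C^+$ be the same matrix with every second index raised by one. We compute the derivative of $\det(C+sC^+)$ at $s=0$ in two ways.

Expanding by rows, the $a$-th term is the determinant with $\lambda_a$ replaced by $\lambda_a+1$. If the new sequence is not a partition, two rows coincide. The derivative is therefore $\sum c_{\lambda+\square}$, summed over all ways of adding a box to $\lambda$.

To expand by columns, extend the definition of $C_{a,b}$ to $b=M+1$. By (A.1), $C^+_{a,b}=C_{a,b+1}+(\partial_n+\psi_0)C_{a,b}$. The second term contributes $(\partial_n+M\psi_0)c_\lambda$ in total. The first term produces two equal columns unless $b=M$. In that case the last row is $(0,\dots,0,h_{M,1})$, and the contribution is $h_{M,1}c_\lambda=(f_1-M\psi_0)c_\lambda$. Hence
$$\sum c_{\lambda+\square}=(\partial_n+f_1)\,c_\lambda .$$

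Since $\partial s_\lambda/\partial q_1=\sum s_{\lambda-\square}$ [16], this says that $\partial\ln\tau/\partial q_1=\partial_n\ln\tau+f_1$. Comparing coefficients in (30) proves (12).

In particular $l!\,f_{(1^l)}=\partial_n^{\,l-1}f_1$. For $l\ge3$, this is the coefficient of $m^l$ in the polynomial (9), whose degree is at most $l$. As $f_1=n\psi_0+1$, equation (21) follows.

### A.2. Difference identity: proof of (20)

Let $G_m=\ln\tau_m(t,\dots,t)=\sum_\mu f_\mu m^{\ell(\mu)}t^{|\mu|}$, so that $K_m=G_m-\binom m2\ln(1-t)$.

It suffices to work up to an arbitrary fixed order in $t$. We may therefore replace $H_0$ by a Taylor polynomial of high degree and define the other $H_i$ by (A.1). All functions below are then analytic for large $z=1/t$.

Put $\Psi(z,n)=e^{-nz}\,\Gamma(n)H_0(1/z)$. By (A.1),
$$(-\partial_n)^i\Psi=e^{-nz}\,\Gamma(n)\,z^iH_i(1/z).$$
With $z_j=1/y_j$, definition (29) reads $\tau_m=\det\big(z_j^iH_i(1/z_j)\big)/\Delta(z_1,\dots,z_m)$. Letting all $z_j$ tend to $z$ gives
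$$B_m:=\det\big((-\partial_n)^i\partial_z^j\Psi\big)_{i,j=0}^{m-1}=e^{G_m-mnz}\,\Gamma(n)^m\prod_{j=0}^{m-1}j!\,.$$
With $B_0=1$, the Desnanot–Jacobi identity gives $B_{m+1}B_{m-1}/B_m^2=-\partial_n\partial_z\ln B_m$. Since $\partial_z=-t^2\partial_t$, this is
$$m\,e^{G_{m+1}+G_{m-1}-2G_m}=m+t^2\,\partial_t\partial_nG_m, \tag{A.2}$$
which is equivalent to (20).

### A.3. The entries of table 1

The first entry is $f_1=h_{0,1}=n\psi_0+1$. For $m=1$ and $\Sigma=I$ we have $T=\xi\ln\xi$, and $\tau_1=H_0$ gives $g_l=l!\sum_{|\mu|=l}f_\mu$. With (12), the cases $l=2,3,4$ give the entries for $f_2$, $f_3$ and $f_4$.

For $f_{22}$, divide (A.2) by $m$ and take logarithms. The coefficient of $t^4$ is a polynomial identity in $m$, and its constant term is
$$2(f_{22}+f_{31})+2f_{1111}=3f_3'-\tfrac12(f_1')^2 .$$
By (12), $f_{31}=f_3'$ and $f_{1111}=f_1'''/24$. This gives the remaining entry.
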